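# Depth-free Value Bounds for LRP-γ and a Convergence Threshold at γ = √2

Claude

*Autonomous unpublished manuscript*

## Abstract

Known worst-case value bounds for Layer-wise relevance propagation (LRP) with negative relevance are free of weight norms but exponential in depth. We ask with which power the weight norms must enter a bound that is free of depth. For LRP-γ the answer is $1-1/p_\gamma$, where $p_\gamma$ is the root of $p\gamma=1+\gamma+(1+\gamma)^{1-p}$. The resulting bound holds for all weights, widths and depths, and it is sharp up to a factor of 4. It follows from an exact formula for weighted operator norms of LRP transition matrices, which also yields the full trade-off between depth and weights.

We then determine how fast averages of attributions converge, uniformly in depth, when augmentations can move the prediction close to zero. The optimal error for $m$ samples has order $m^{-1/2}$ for $\gamma>\sqrt2$, order $\sqrt{\ln m/m}$ for $\gamma=\sqrt2$, and order $m^{-1/p_\gamma}$ for $\gamma<\sqrt2$. No depth-free bound exists for LRP-β with $\beta>0$, and none exists for LRP-γ in terms of spectral norms.

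## 1 Introduction

Attribution maps are often computed for several augmented copies of an input and then averaged. The number of copies needed depends on how large the attribution values can become.

Binder, Takmil-Homayouni and Dogan [1] contrast two kinds of bounds for these values. For the gradient, the bound is a product of weight norms. For LRP rules [2, 3] that allow negative relevance, it contains no weight norms but grows exponentially with the number of layers. The second kind says little about very deep residual networks, whose product of weight norms can stay bounded as layers are added.

This suggests a question about the exchange rate between the two. **If a value bound for LRP may not depend on depth, how strongly must it depend on the weights?**

- We show that LRP-γ needs a fractional power of the weight norms, and we find this power exactly. More generally, we find the worst-case growth rate under any joint budget for depth and weight norms.
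- We prove matching upper and lower bounds for the convergence of averages. They have a threshold at $\gamma=\sqrt2$. The lower bounds hold for every estimator and extend to other relevance conserving rules.
- We show that the comparison with the gradient can be reversed. With bounded spectral norms the gradient is bounded, while LRP-γ can still grow at almost its unrestricted exponential rate.

## 2 Related Work

The closest works are [1] and Maeß et al. [4]. For a network with $n$ layers, the LRP-γ bound in [1] exceeds $2^{n-1}$, and it needs $\gamma>1$ and a condition on the activations. Appendix B of [4] computes the $\ell_1$ operator norm of one LRP-γ step and multiplies these norms across layers. In the worst case this gives the endpoint $p=1$ of our family of bounds. Sixt et al. [5] study products of non-negative LRP matrices, and [6] proves a convergence rate for SmoothGrad.

Relevance has been treated as a measure on network paths in [7, 8, 9]. Of these, [8] uses the Hellinger distance between path distributions and [9] uses relative entropy. Our cancellation ratio is an input-dependent version of the path norm of Neyshabur et al. [10], from whom we also take the rescaling of a network to unit row norms.

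Our tools are classical. The upper bound uses the convexity argument behind Schur's test and the data processing inequality for Rényi divergences [11]. The lower bounds use exponential tilting of a stopped random walk and the methods of Assouad and Le Cam [12]. To our knowledge, the exponent, the trade-off and the threshold are new.

## 3 The problem setup: Bounds which are uniform in depth

Let $A(f,x)\in\mathbb R^d$ be an attribution map for a scalar prediction $f(x)$. Let $x^{(1)},\dots,x^{(m)}$ be independent copies of a randomly augmented input $X$. As in [1], every map has total relevance one, and we study
$$\bar A_m=\frac1m\sum_{i=1}^m A(f,x^{(i)}).$$

### 3.1 Base quantities and Notation

A network with $n$ layers computes
$$z^{(0)}=x,\qquad g^{(l)}=W^{(l)}z^{(l-1)},\qquad z^{(l)}_a=\sigma^{(l)}_a\big(g^{(l)}_a\big),\qquad f(x)=g^{(n)}\in\mathbb R .$$
We assume $f(x)\ne0$ and $|\sigma^{(l)}_a(t)|\le|t|$. This covers ReLU, GELU, SiLU, tanh and the identity. Identity units represent skip connections, and a constant input coordinate represents biases.

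We write $(t)_+=\max(t,0)$. Absolute values of vectors and matrices are entrywise, and $\|W\|_\infty$ is the largest $\ell_1$ norm of a row.

**LRP-γ.** Fix $\gamma>0$ and put $\theta=1/(1+\gamma)$. For a neuron with $g_a\neq0$, let
$$y_{ab}=\operatorname{sign}(g_a)\,w_{ab}z_b,\qquad P_a=\sum_b(y_{ab})_+,\qquad Q_a=\sum_b(-y_{ab})_+,\qquad r_a=\frac{Q_a}{P_a}\in[0,1).$$
The transition matrix $M$ of the layer, and its counterpart $N$ for $\gamma=0$, are
$$M_{ba}=\frac{y_{ab}+\gamma(y_{ab})_+}{\sum_{b'}\big(y_{ab'}+\gamma(y_{ab'})_+\big)}=\frac{(y_{ab})_+-\theta(-y_{ab})_+}{P_a-\theta Q_a},\qquad N_{ba}=\frac{y_{ab}}{P_a-Q_a}.\tag{1}$$
A neuron with $g_a=0$ receives no relevance, and we set its columns to zero. The attribution map is $A=M^{(1)}\cdots M^{(n)}$, and $\sum_iA_i=1$.

This is the sign-symmetric form of the γ-rule [13]. On ReLU networks with $f(x)>0$, which include all our lower bound examples, it equals the rule in [1]. On ReLU networks, $N^{(1)}\cdots N^{(n)}$ is gradient times input divided by $f(x)$ [14].

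**Known Result 1 (Product of $\ell_1$ norms, cf. [4]).** *Column $a$ of $M$ has $\ell_1$ norm $(1+\theta r_a)/(1-\theta r_a)$. Hence $\|A\|_1\le(1+2/\gamma)^n$.*

**Definition 2 (Path weights and cancellation ratio).** *Let $k^{(n)}=1$ and $k^{(l-1)}=|N^{(l)}|\,k^{(l)}$. Put $k=k^{(0)}$ and $\kappa(x)=\sum_ik_i$.*

The prediction is a signed sum of path contributions, and $\kappa$ is the sum of their absolute values divided by $|f(x)|$. Along a path, the entries of $|N|$ multiply to the absolute weights, times $|x_i|/|f(x)|$, times factors $|z_a/g_a|\le1$. Therefore
$$1\le\kappa(x)\le\frac{|W^{(n)}|\cdots|W^{(1)}|\,|x|}{|f(x)|}\le\frac{B(x)}{|f(x)|},\qquad B(x):=\|x\|_\infty\prod_{l=1}^n\|W^{(l)}\|_\infty.\tag{2}$$
One may replace $B(x)$ by $\|x\|_2\prod_l\|W^{(l)}\|_F$.

**Definition 3 (Critical exponent).** *Let $p_\gamma>1$ be the zero of*
$$\Delta(p)=\theta^p+p\theta-(p-1),$$
*and put $s=s_\gamma=1-1/p_\gamma$.*

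The zero exists and is unique, because $\Delta(1)=2\theta$ and $\Delta$ decreases strictly to $-\infty$. Since $\Delta$ increases with $\theta$, the exponent $p_\gamma$ decreases strictly with $\gamma$. The equation $\Delta(2)=0$ gives $\theta=\sqrt2-1$, which is $\gamma=\sqrt2$.

| $\gamma$ | 0.25 | 1 | $\sqrt2$ | 10 | 100 |
|---|---|---|---|---|---|
| $p_\gamma$ | 6.24 | 2.38 | 2 | 1.167 | 1.019 |
| $s_\gamma$ | 0.84 | 0.58 | 1/2 | 0.143 | 0.019 |

The same equation occurs in harmonic analysis. By [15], $1+\gamma$ is the norm of the uncentred Hardy–Littlewood maximal operator on $L^{p_\gamma}(\mathbb R)$. We do not use this coincidence.

## 4 Analysis of Weighted Singular values

A column of $M$ with a negative entry has $\ell_1$ norm greater than one, so products of $\ell_1$ norms grow with depth. We measure relevance relative to the path weights instead. For $p\ge1$, a non-negative vector $k$, and a vector $v$ that vanishes wherever $k$ does, let
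$$\|v\|_{p,k}^p=\sum_{a:\,k_a>0}|v_a|^p\,k_a^{1-p}.$$

**Theorem 4 (Weighted operator norm of a transition).** *For every layer and all such $k$ and $v$,*
$$\|Mv\|^p_{p,|N|k}\le H_p\,\|v\|^p_{p,k},$$
*where, with $0^0=1$,*
$$H_p=\begin{cases}\dfrac{(p-1)^{p-1}}{p^p}\,\dfrac{(1+\theta^p)^p}{(1-\theta)(\theta+\theta^p)^{p-1}}>1,&1\le p<p_\gamma,\\[3mm]1,&p\ge p_\gamma.\end{cases}\tag{3}$$
*The constant $H_p$ is the smallest possible.*

**Proof:** Put $k'=|N|k$. The matrices $M$ and $N$ have the same support, so $Mv$ vanishes wherever $k'$ does. In the sums below we omit terms with $N_{ba}k_a=0$. Hölder's inequality gives
$$|(Mv)_b|^p\le\Big(\sum_a|N_{ba}|k_a\Big)^{p-1}\sum_a|M_{ba}|^p|N_{ba}|^{1-p}\,|v_a|^pk_a^{1-p}.$$
Divide by $(k'_b)^{p-1}$ and sum over $b$. By (1), every non-zero column satisfies
$$\sum_b|M_{ba}|^p|N_{ba}|^{1-p}=h_p(r_a),\qquad h_p(r):=\frac{(1+\theta^pr)(1-r)^{p-1}}{(1-\theta r)^p}.\tag{4}$$
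This proves the inequality with the constant $\sup_{0\le r<1}h_p(r)$. A layer with one output and $v=k=1$ attains $h_p(r)$, so the constant is optimal. Appendix A.1 shows that it equals (3). ∎

Taking $p=2$ gives a statement about singular values.

**Corollary 5 (Singular values for LRP-γ).** *Consider the matrices*
$$\operatorname{diag}(k^{(l-1)})^{-1/2}\,M^{(l)}\,\operatorname{diag}(k^{(l)})^{1/2},$$
*restricted to coordinates with positive path weight. Their singular values are at most one for all networks and inputs if and only if $\gamma\ge\sqrt2$. For $\gamma<\sqrt2$ the supremum is $(1+\theta^2)/\big(2\sqrt{\theta(1-\theta^2)}\big)$.*

**Discussion:** The unweighted singular value bounds in [1] carry the square root of the layer width. The weighting removes this factor. It also cancels between consecutive layers, so the weights are paid for only once, at the input.

## 5 Analysis of Value Ranges and Convergence Speed at Arbitrary Depth

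**Theorem 6 (Value bounds for LRP-γ).** *For every network with $n$ layers and every $p\ge1$,*
$$\sum_{i:\,k_i>0}|A_i|^pk_i^{1-p}\le H_p^{\,n},\qquad\|A\|_1\le H_p^{\,n/p}\,\kappa^{1-1/p}.\tag{5}$$
*In particular, at every depth and width, $|A_i|\le k_i^{s}$ for all $i$, and*
$$\boxed{\ \|A(f,x)\|_1\le\kappa(x)^{s_\gamma}\le\left(\frac{\|x\|_\infty\prod_l\|W^{(l)}\|_\infty}{|f(x)|}\right)^{s_\gamma}.\ }\tag{6}$$

**Proof:** Apply Theorem 4 to each layer, starting from $v=k^{(n)}=1$. This gives the first inequality in (5). The second follows from Hölder's inequality $\|A\|_1\le\|A\|_{p,k}\,\kappa^{1-1/p}$. For the remaining claims, take $p=p_\gamma$ and use (2). ∎

**Residual networks:** Take $n$ blocks $z\mapsto z+\frac1nV_l\,\sigma(U_lz)$ with $\|V_l\|_\infty\|U_l\|_\infty\le C$, followed by an output $w^\top z$. Each block contributes the factor $I+\frac1n|V_l||U_l|$ to the matrix product in (2). Hence, for every $n$,
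$$\|A\|_1\le\big(e^C\|w\|_1\|x\|_\infty/|f(x)|\big)^{s}.$$

**Comparison to a gradient-based bound:** Suppose that $\kappa(X)\le K$ almost surely. Since $\sum_iA_i=1$, each $A_i$ lies in $[\frac{1-K^s}2,\frac{1+K^s}2]$. By Hoeffding's inequality,
$$m\ge K^{2s}\,\frac{\ln(2/\delta)}{2t^2}$$
samples estimate a component to accuracy $t$ with probability at least $1-\delta$. For normalized gradient times input on a ReLU network, the same argument gives $K^2$ in place of $K^{2s}$.

**Augmentations near the decision boundary:** If the augmentations can move $f$ close to zero, $\kappa$ need not be bounded. We then use the tail condition
$$\mathbb P(\kappa(X)>t)\le K/t\quad\text{for all }t>0,\tag{7}$$
with $K\ge1$. By (2), it holds with $K=B_0\rho$ whenever $B(X)\le B_0$ and $\mathbb P(|f(X)|\le t)\le\rho t$ for all $t>0$. So bounded weight norms and inputs, together with a bounded density of the prediction, are sufficient.

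Define
$$\varepsilon_m=K^s\,m^{s-1}\Big(\sum_{j=1}^mj^{-2s}\Big)^{1/2}.$$
For $m\ge2$, up to factors depending only on $\gamma$,
$$\varepsilon_m\asymp K^s\cdot\begin{cases}m^{-1/2},&\gamma>\sqrt2,\\ \sqrt{\ln m/m},&\gamma=\sqrt2,\\ m^{-1/p_\gamma},&\gamma<\sqrt2.\end{cases}$$

**Theorem 7 (Convergence speed).** *Under (7), at every depth, width and input dimension,*
$$\mathbb E\,\|\bar A_m-\mathbb EA\|_2\le2p_\gamma\,\varepsilon_m.$$

The proof is in Appendix A.2.

The experiments of [1] also compare $\ell_2$-normalized averages, which the theory there does not cover. Theorem 6 applies to them too.

**Corollary 8 ($\ell_2$-normalized averages).** *Let $\gamma\ge\sqrt2$, and let $\bar A'_m$ be an independent copy of $\bar A_m$. Then*
$$\mathbb E\left\|\frac{\bar A_m}{\|\bar A_m\|_2}-\frac{\bar A'_m}{\|\bar A'_m\|_2}\right\|_2^2\le\frac2m\,\mathbb E\Big[d\max_ik_i\Big].$$

**Proof:** Both averages have coordinate sum one, and so have norm at least $d^{-1/2}$. On such vectors, normalization is $\sqrt d$ times the projection onto the ball of radius $d^{-1/2}$. It is therefore $\sqrt d$-Lipschitz. Moreover $\mathbb E\|\bar A_m-\bar A'_m\|_2^2\le2\,\mathbb E\|A\|_2^2/m$, and (5) with $p=2$ gives $\|A\|_2^2\le\max_ik_i$. ∎

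If no input coordinate carries more than $C$ times the average path weight, the bound is at most $2C\,\mathbb E\kappa/m$, which does not involve $d$.

## 6 Validation of sharpness

### 6.1 Value ranges

**Theorem 9 (Sharpness of the value bounds).** *Let $\gamma>0$.*

*(a) For every $K\ge1$ there is a ReLU network with two inputs and all $\|W^{(l)}\|_\infty\le1$ such that, at $x=(1,1)$,*
$$f(x)=1/K,\qquad\|A\|_1=A_1-A_2\ge\tfrac14K^{s}.$$
*Its hidden width is at most $1+\ln K$, and its depth is $O_\gamma\big((1+\ln K)^2\big)$.*

*(b) Let $V(n,K)$ be the supremum of $\|A\|_1$ over networks with $n$ layers and inputs with $B(x)/|f(x)|\le K$. For every $\alpha>0$,*
$$\lim_{n\to\infty}\frac1n\ln V(n,e^{\alpha n})=\min_{1\le p\le p_\gamma}\left\{\frac{\ln H_p}{p}+\Big(1-\frac1p\Big)\alpha\right\}.$$

The proof is in Appendix A.3. Part (a) shows that (6) is sharp up to a factor of 4. Part (b) shows that (5) describes the whole trade-off, from Known Result 1 at $p=1$ to the depth-free bound at $p=p_\gamma$.

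### 6.2 Convergence speed

An *estimator* is any function of the observations $\big(x^{(i)},f(x^{(i)}),A(f,x^{(i)})\big)_{i\le m}$. It may also use the distribution of $X$. Its *error* is its expected $\ell_2$ distance from $\mathbb EA$.

**Theorem 10 (Sharpness of the rates).** *Let $\gamma>0$ and $m\ge1$.*

*(a) For every $K\ge1$ there is a distribution of $X$ such that every estimator has error at least $\varepsilon_m/56$ on some ReLU network satisfying (7).*

*(b) Let $X=(1,1,c)$ with $c$ uniform on $[0,1]$. Every estimator has error at least $m^{-1/p_\gamma}/64$ on some ReLU network with all $\|W^{(l)}\|_\infty\le1$ and $\mathbb P(|f(X)|\le t)\le3t$ for all $t>0$.*

The proof is in Appendix A.4. By (a), the plain average is optimal in all three regimes, including the logarithm at $\gamma=\sqrt2$. By (b), the slow rate below $\sqrt2$ already occurs with unit weight norms and a single varying intensity. For the value $\gamma=0.25$, used for example in [16], this rate is about $m^{-0.16}$.

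### 6.3 Other relevance conserving rules

Call a rule *local* if the share that a neuron gives to an input depends only on the ratio $w_{ab}z_b/g_a$ of that input and on the multiset of the neuron's non-zero ratios. We also require that zero contributions get no relevance and that the shares sum to one.

At a neuron with the two ratios $\frac1{1-r}$ and $\frac{-r}{1-r}$, such a rule gives shares $1+\beta(r)$ and $-\beta(r)$. For small $r$, the quotient $\beta(r)/r$ measures how much of a weak negative contribution the rule passes on.

**Corollary 11 (A limit on negative relevance).** *If a local rule satisfies $\liminf_{r\to0}\beta(r)/r>1/(1+\gamma)$, then the lower bounds of Theorems 9(a) and 10(a) hold for it. In particular, no local rule with*
$$\liminf_{r\to0}\beta(r)/r>\sqrt2-1$$
*converges at rate $m^{-1/2}$ uniformly under (7).*

*For LRP-β with $\beta>0$ and every $n$, there is a ReLU network with $n$ layers, all $\|W^{(l)}\|_\infty=1$, and, at $x=(1,1)$, both $f(x)\ge\frac12$ and $\|A\|_1=(1+2\beta)^n$.*

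The proof is in Appendix A.5.

### 6.4 Spectral norms

The gradient bound in [1] uses spectral norms. For LRP-γ these do not even improve the base of the exponential in Known Result 1.

**Theorem 12 (Spectral norms do not control LRP-γ).** *Let $\gamma>0$ and $1<\Lambda<1+2/\gamma$. There are ReLU networks of arbitrarily large depth $n$ and width $O(n^2)$ that compute $f(x)=x_1$ on $[0,\infty)^2$ and satisfy*
$$\prod_l\|W^{(l)}\|_2\le2,\qquad\|A(f,(1,1))\|_1\ge\Lambda^n.$$

The proof is in Appendix A.6.

## 7 Conclusion

The exponential dependence on depth in value bounds for LRP-γ can be exchanged for the power $s_\gamma$ of the weight norms, and for no smaller power. At $\gamma=\sqrt2$ this power equals one half and the weighted transition matrices become Euclidean contractions. The same value separates the usual convergence rate of averages from slower ones.

These are worst-case results, and they have limits:

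- They say nothing about faithfulness, and we have not measured $\kappa$ on trained models. When $\ln\kappa$ is large compared with $n$, the gain over Known Result 1 is small.
- The slow rates concern guarantees that are uniform in depth. Each fixed network eventually converges at rate $m^{-1/2}$.
- The slow rates use the normalization to total relevance one. The maps $f(x)A(f,x)$ have $\ell_1$ norm at most $|f(x)|^{1-s}B(x)^s\le B(x)$.
- The logarithm at $\gamma=\sqrt2$ is necessary under (7). We have not decided whether it is necessary under the stronger assumptions of Theorem 10(b).

## References

[1] A. Binder, N. Takmil-Homayouni, U. Dogan, "Value bounds and convergence analysis for averages of LRP attributions," arXiv:2509.08963, 2025.

[2] S. Bach, A. Binder, G. Montavon, F. Klauschen, K.-R. Müller, W. Samek, "On pixel-wise explanations for non-linear classifier decisions by layer-wise relevance propagation," *PLoS ONE* 10(7), 2015.

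[3] G. Montavon, A. Binder, S. Lapuschkin, W. Samek, K.-R. Müller, "Layer-wise relevance propagation: an overview," in *Explainable AI*, Springer, 2019.

[4] J. Maeß et al., "Uncovering the structure of explanation quality with spectral analysis," arXiv:2504.08553, 2025.

[5] L. Sixt, M. Granz, T. Landgraf, "When explanations lie: Why many modified BP attributions fail," *ICML*, 2020.

[6] S. Agarwal et al., "Towards the unification and robustness of perturbation and gradient based explanations," *ICML*, 2021.

[7] P. Xiong, T. Schnake, G. Montavon, K.-R. Müller, S. Nakajima, "Normalized relevance measure as a unifying framework to explain neural network latent structures," arXiv:2606.00557, 2026.

[8] J. P. Zimmermann, J. Berend, G. Loho, S. Lapuschkin, W. Samek, "Playing the network backward: A game-theoretic attribution framework," arXiv:2605.06212, 2026.

[9] O. Gibaru, E. Nyiri, "Relevance propagation as entropic optimal transport on Filippov neural networks," arXiv:2611.05594, 2026.

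[10] B. Neyshabur, R. Tomioka, N. Srebro, "Norm-based capacity control in neural networks," *COLT*, 2015.

[11] T. van Erven, P. Harremoës, "Rényi divergence and Kullback–Leibler divergence," *IEEE Trans. Inf. Theory* 60(7), 2014.

[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[13] L. Andéol et al., "Learning domain invariant representations by joint Wasserstein distance minimization," *Neural Networks* 167, 2023.

[14] M. Ancona, E. Ceolini, C. Öztireli, M. Gross, "Towards better understanding of gradient-based attribution methods for deep neural networks," *ICLR*, 2018.

[15] L. Grafakos, S. Montgomery-Smith, "Best constants for uncentred maximal functions," *Bull. London Math. Soc.* 29, 1997.

[16] S. Nishankar, P. Sanjeewani, A. Perera, S. Thuseethan, "HiLRP: Toward one trustworthy explanation for vision transformer," arXiv:2609.01282, 2026.

## A Technical Appendices

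### A.1 Proof of the formula in Theorem 4

For $p=1$, the function $h_1(r)=(1+\theta r)/(1-\theta r)$ has supremum $(1+\theta)/(1-\theta)$, which agrees with (3).

Let $p>1$ and put $F=\Delta(p)+(p-1)(1-\theta)(1+\theta^p)$. Then
$$(\ln h_p)'(r)=\frac{\theta^p}{1+\theta^pr}-\frac{p-1}{1-r}+\frac{p\theta}{1-\theta r}=\frac{\Delta(p)-Fr}{(1+\theta^pr)(1-r)(1-\theta r)}.\tag{8}$$
To check the last numerator, note that its quadratic coefficient is $\theta^{p+1}(1+(p-1)-p)=0$. Its value is $\Delta(p)$ at $r=0$ and $-(p-1)(1-\theta)(1+\theta^p)<0$ at $r=1$.

If $p\ge p_\gamma$, the numerator is non-positive on $[0,1]$. The supremum is then $h_p(0)=1$.

If $p<p_\gamma$, the maximum exceeds one and is attained at $r_p=\Delta(p)/F\in(0,1)$. Expanding gives
$$\begin{aligned}F\cdot(1+\theta^pr_p)&=(\theta+\theta^p)(1+\theta^p),\\F\cdot(1-r_p)&=(p-1)(1-\theta)(1+\theta^p),\\F\cdot(1-\theta r_p)&=p(1-\theta)(\theta+\theta^p).\end{aligned}$$
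Insert these into (4). The powers of $F$ cancel, and we obtain (3). ∎

### A.2 Proof of Theorem 7

By (6) and (7), $\|A\|_2$ is stochastically dominated by $(K/U)^s$, where $U$ is uniform on $[0,1]$. Put $y=(Km)^s$ and $S_m=\sum_{j\le m}j^{-2s}\ge1$, so that $\varepsilon_m=y\sqrt{S_m}/m$.

Split $A=A^\flat+A^\sharp$ with $A^\flat=A\min(1,y/\|A\|_2)$. Cutting $[0,1]$ at the multiples of $1/m$ gives
$$\mathbb E\|A^\flat\|_2^2\le\int_0^1\min\big(y^2,(K/t)^{2s}\big)\,dt\le\frac{y^2}m\Big(1+\sum_{j=1}^{m-1}j^{-2s}\Big)\le\frac{2y^2S_m}m.$$
The average of $m$ copies of $A^\flat$ therefore has expected deviation at most $(\mathbb E\|A^\flat\|_2^2/m)^{1/2}\le\sqrt2\,\varepsilon_m$.

For the remainder,
$$\mathbb E\|A^\sharp\|_2\le\int_0^{1/m}\big((K/t)^s-y\big)\,dt=(p_\gamma-1)\frac ym\le(p_\gamma-1)\,\varepsilon_m.$$
Its average has expected deviation at most twice this amount. The two deviations sum to at most $2p_\gamma\varepsilon_m$. ∎

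### A.3 Proof of Theorem 9

**The network.** Fix $r\in(0,1)$, $T>1$ and $n\ge1$, and put $\lambda=(1-\theta r)/(1-r)>1$. We index neurons by pairs $(t,j)$, where $t$ is the distance from the output $(0,0)$. Call $(t,j)$ *open* if $\lambda^t\theta^{-j}<T$, and *closed* otherwise.

For $t<n$ the pre-activation is
$$g_{t,j}=\begin{cases}\dfrac{z_{t+1,j}-r\,z_{t+1,j+1}}{1-r},&(t,j)\text{ open},\\[2mm]z_{t+1,j},&(t,j)\text{ closed},\end{cases}$$
and hidden neurons use ReLU. We set $z_{n,j}=x_1$ for even $j$ and $z_{n,j}=x_2$ for odd $j$. Only neurons connected to the output are kept. At $x=(1,1)$ every neuron has value one.

A path from the output with $j$ negative edges has sign $(-1)^j$, and it ends in $x_1$ exactly when $j$ is even. So paths do not cancel at the input, and $\|A\|_1=A_1-A_2$ is the sum over paths of the products of $|M|$-entries.

**A random walk formula.** Fix $p>1$ and write $h=h_p(r)$. Label the positive edge of an open neuron by $\xi=0$ and its negative edge by $\xi=1$. Put
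$$\pi_0=\frac1{1+\theta^pr},\qquad\pi_1=\frac{\theta^pr}{1+\theta^pr},\qquad\ell_\xi=\lambda\theta^{-\xi}.$$
By (1) and (4), the absolute entries of $M$ and $N$ on edge $\xi$ are, respectively,
$$\frac{(\theta r)^\xi}{1-\theta r}=\pi_\xi\,h\,\ell_\xi^{\,p-1},\qquad\frac{r^\xi}{1-r}=\pi_\xi\,h\,\ell_\xi^{\,p}.$$
A path that reaches a closed neuron stays on closed neurons, and all its further entries are one.

Let $\xi_1,\xi_2,\dots$ be independent with law $\pi$. Define the increasing sequence $L_t=\prod_{i\le t}\ell_{\xi_i}$ and the stopping time $\tau=\min(n,\inf\{t:L_t\ge T\})$. Paths correspond one-to-one to stopped sequences $(\xi_1,\dots,\xi_\tau)$. Hence
$$\|A\|_1=\mathbb E\big[h^\tau L_\tau^{p-1}\big],\qquad\kappa=\mathbb E\big[h^\tau L_\tau^p\big],\qquad L_\tau<T\lambda/\theta.\tag{9}$$

**Rescaling.** Divide each neuron by the value it takes at $(1,1)$ in the network with weights $|W^{(l)}|$, and adjust the weights accordingly. This leaves $M$ and $N$ unchanged. Every row then has $\ell_1$ norm one, and $f(1,1)=1/\kappa$. So after rescaling, $B(x)/|f(x)|=\kappa$.

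**Part (a).** Let $p=p_\gamma$. We first show that $y=\theta^{p-1}$ exceeds $1/4$. The equation $\Delta(p)=0$ reads $p-1=\theta(1+y)/(1-\theta)$. Therefore
$$\ln\frac1y=(1+y)\,\frac{\theta\ln(1/\theta)}{1-\theta}\le1+y.$$
This is false for $y\le1/4$, because $\ln4>5/4$.

For a small $c>0$, choose
$$r=\frac c{1+\ln K},\qquad n=\left\lceil\frac{1+\ln K}{(1-\theta)r}\right\rceil,\qquad T=\frac\theta\lambda K^{1/p}.$$
Then $nr^2\le c^2+c/(1-\theta)$. By (8) with $\Delta(p)=0$, we have $h\le1$ and $h=1-O_\gamma(r^2)$. Thus $h^n\to1$ and $\lambda\to1$ as $c\to0$, uniformly in $K$. Since $\theta^{p-1}>1/4$, every $c$ below a threshold depending only on $\gamma$ gives
$$h^nT^{p-1}\ge\tfrac14K^s.\tag{10}$$

If $T\le1$, then (10) gives $K^s\le4$, and the network $f(x)=x_1/K$ suffices.

Otherwise use the network above. Since $\ln\lambda\ge(1-\theta)r$, we have $\lambda^n\ge K\ge T$, so $L_\tau\ge T$ always. Now (9) and (10) give
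$$\kappa\le(T\lambda/\theta)^p=K,\qquad\|A\|_1\ge h^nT^{p-1}\ge\tfrac14K^s.$$
Rescale, and multiply the output row by $\kappa/K\le1$ to obtain $f(1,1)=1/K$.

The depth bound follows from the choice of $n$. For the width, an open neuron satisfies $\theta^{-(j+1)}<K^{1/p}$. Also $p\ln(1/\theta)\ge p(1-\theta)=1+\theta^p>1$. Hence $j+1<\ln K$ for open neurons, and every neuron that is kept has $j<\ln K$.

**Part (b).** The upper bound follows from (2) and (5).

For the lower bound, let $1<p<p_\gamma$ and take $r=r_p$ from Appendix A.1, so that $h=H_p>1$. Put $\mu=\mathbb E\ln L_1>0$. The quantity $\ln H_p+p\mu$ is continuous in $p$. It tends to infinity as $p\downarrow1$, since then $r_p\to1$ and $\lambda\to\infty$. It tends to zero as $p\uparrow p_\gamma$, since then $r_p\to0$. We can therefore choose $p$ with
$$\ln H_p+p\mu=\alpha.$$

Let $T=(\theta/\lambda)e^{n\mu}$, which exceeds one for large $n$. By (9), $\kappa\le H_p^ne^{np\mu}=e^{\alpha n}$.

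By the central limit theorem for $\ln L_n$, the event $Te^{-\sqrt n}\le L_n<T$ has probability bounded away from zero for large $n$. On this event $\tau=n$. So (9) gives
$$\ln\|A\|_1\ge n\big(\ln H_p+(p-1)\mu\big)-O(\sqrt n)=n\left(\frac{\ln H_p}p+\Big(1-\frac1p\Big)\alpha\right)-O(\sqrt n).$$
After rescaling, this is a lower bound for $\ln V(n,e^{\alpha n})$. It matches the upper bound for this $p$, which therefore attains the minimum. ∎

### A.4 Proof of Theorem 10

In both parts we carry values through layers with weight one where needed. This changes neither attributions nor cancellation ratios.

**Part (a).** Let $X=(1,1,c)$ with $c$ uniform on $\{1,\dots,2m\}$. For each $j\le2m$, take the network $u_j$ of Theorem 9(a) with parameter $2mK/j$, and scale its output to one. Its cancellation ratio is at most $2mK/j$, and its two attributions differ by some $a_j\ge\frac14(2mK/j)^s$.

Given signs $\epsilon_j\in\{\pm1\}$, feed $u_j$ with $(x_1,x_2)$ if $\epsilon_j=1$ and with $(x_2,x_1)$ otherwise. Define
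$$f(x)=\sum_{j=1}^{2m}\Big(u_j-(x_3-jx_1)_+-(jx_1-x_3)_+\Big)_+.$$
At $c=j$ only the $j$-th summand is active, and its only non-zero contribution is $u_j$. Hence
$$f=1,\qquad\kappa\le2mK/j,\qquad A=\Big(\frac{1+\epsilon_ja_j}2,\ \frac{1-\epsilon_ja_j}2,\ 0\Big).$$
Fewer than $2mK/t$ indices satisfy $2mK/j>t$, so (7) holds. Moreover,
$$\mathbb EA_1=\frac12+\frac1{4m}\sum_j\epsilon_ja_j.$$

Now draw the signs independently and uniformly. Let $J$ be the set of indices missing from the sample. Given the observations, the signs in $J$ are still independent and uniform, so $Z=\sum_{j\in J}\epsilon_ja_j$ is symmetric. The conditional error of any estimator is therefore at least $\mathbb E[|Z|\mid J]/(4m)$. Khintchine's inequality gives
$$\mathbb E[|Z|\mid J]\ge\Big(\frac13\sum_{j\in J}a_j^2\Big)^{1/2}.$$

Each index lies in $J$ with probability $(1-\frac1{2m})^m\ge\frac12$. Thus
$$\mathbb E\Big(\sum_{j\in J}a_j^2\Big)^{1/2}\ge\frac{\mathbb E\sum_{j\in J}a_j^2}{\big(\sum_ja_j^2\big)^{1/2}}\ge\frac12\Big(\sum_ja_j^2\Big)^{1/2}\ge\frac{m\,\varepsilon_m}8.$$
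The error averaged over the signs is at least $\varepsilon_m/(32\sqrt3)\ge\varepsilon_m/56$. Some choice of signs has at least this error.

**Part (b).** Let $\delta=1/(2m)$, and let $u$ be the network of Theorem 9(a) with $K=2m$. It has value $\delta$, and its two attributions differ by some $a\ge\delta^{-s}/4$. Define
$$v=\big(\tfrac12u-\tfrac12x_3\big)_+,\qquad f=\tfrac23v+\tfrac13x_3.$$
All rows have $\ell_1$ norm at most one. Also $f(X)=\frac13\max(\delta,c)$, so $\mathbb P(|f(X)|\le t)\le3t$.

For $c\ge\delta$ we have $A=(0,0,1)$. For $c<\delta$, the neuron $v$ receives relevance $(\delta-c)/\delta$ and passes it to $u$ with the factor $\delta/(\delta-\theta c)\ge1$. Therefore
$$\mathbb E[A_1-A_2]\ge a\int_0^\delta\frac{\delta-c}\delta\,dc\ge\frac{\delta^{1-s}}8.$$

Exchanging the two inputs of $u$ gives a second network, whose value of $\mathbb EA_1$ differs by at least $\delta^{1-s}/8$. With probability $(1-\delta)^m\ge\frac12$, no sample has $c<\delta$, and the two networks produce the same observations. The two errors thus sum to at least $\delta^{1-s}/16$. One of them is at least $\delta^{1-s}/32\ge m^{-1/p_\gamma}/64$. ∎

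### A.5 Proof of Corollary 11

Consider the networks of Theorems 9(a) and 10(a) at the inputs used there. Every neuron that receives relevance has either one non-zero contribution or the two ratios $\frac1{1-r}$ and $\frac{-r}{1-r}$.

By decreasing the constant $c$ in Appendix A.3, we may assume $\beta(r)\ge\theta r/(1-\theta r)$. The shares of the rule then have the same signs as those of LRP-γ, and at least the same absolute values. Paths do not cancel, so the differences $|A_1-A_2|$ can only grow. The ratio $\kappa$ does not depend on the rule. Both proofs therefore apply.

If the limit inferior exceeds $\sqrt2-1$, the hypothesis holds for some $\gamma<\sqrt2$. Then $\sqrt m\,\varepsilon_m\to\infty$.

For LRP-β, use the network of Appendix A.3 with every neuron open. Each neuron gives shares $1+\beta$ and $-\beta$, so $\|A\|_1=(1+2\beta)^n$. The cancellation ratio is $\big(\frac{1+r}{1-r}\big)^n$, which is at most two for small $r$. Rescaling finishes the proof. ∎

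### A.6 Proof of Theorem 12

Choose $r\in(0,1)$ with $R=(1+\theta r)/(1-\theta r)>\Lambda$. Then choose an integer $J\ge1$ with $R^J/2\ge\Lambda^{J+4}$.

Let $\eta>0$, and let $D\ge2$ be a power of two. Let $Y$ consist of the $D-1$ non-constant rows of the $D\times D$ Sylvester–Hadamard matrix. Its entries are $\pm1$, its rows sum to zero, and $\|Y\|_2=\sqrt D$.

**One block.** The block has inputs $u,v\ge0$ and $J+3$ ReLU layers. Layers $1$ to $J+1$ carry $u$ and $v$ with weight one, next to a side branch.

- Layer $1$ computes the side values $\tilde u=\frac\eta2(u-rv)_+$ and $\tilde v=\frac\eta2(v-ru)_+$.
- Each of the layers $2,\dots,J$ replaces them by $\frac12(\tilde u-r\tilde v)_+$ and $\frac12(\tilde v-r\tilde u)_+$.
- Layer $J+1$ replaces $\tilde u$ by $D$ neurons $\tilde u_i=\tilde u/\sqrt D$, and likewise $\tilde v$.
- Layer $J+2$ computes the $D-1$ neurons $\frac u{\sqrt{D-1}}+\frac\eta{\sqrt D}\sum_iY_{ai}\tilde u_i$, and likewise for $v$.
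- Layer $J+3$ sums each of the two groups with weights $1/\sqrt{D-1}$.

The rows of $Y$ sum to zero, so the block outputs $(u,v)$. Layers $1$ and $J+2$ have spectral norm at most $\sqrt{1+\eta^2}$. All other layers have spectral norm at most one.

**Relevance in the block.** Let $u=v=1$. At a neuron of layer $J+2$, the positive and the negative side contributions each have total absolute value
$$w=\frac{\eta^2}2\Big(\frac{1-r}2\Big)^J.$$
They cancel in the forward pass. By (1), they nevertheless receive the net share
$$\omega=\frac{(1-\theta)w}{(1-\theta)w+(D-1)^{-1/2}}.$$
This share reaches the corresponding side neuron of layer $J$. Each of the $J$ side layers multiplies the difference between the two relevances by $R$. The block thus multiplies the relevance difference between $u$ and $v$ by $1-\omega+\omega R^J$.

Take the smallest admissible $D$ with $\omega\ge\frac12$. Then $D=O(\eta^{-4})$ for $\eta\le1$, and the factor is at least $R^J/2\ge\Lambda^{J+4}$.

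**The network.** Stack $q$ blocks with $\eta^2=1/(2q)$, and add a last layer that outputs $u$. The depth is $n=q(J+3)+1\le q(J+4)$, and the width is $O(q^2)$. The network computes $x_1$ on $[0,\infty)^2$, and its spectral norms multiply to at most $(1+\eta^2)^q<2$. At $x=(1,1)$,
$$\|A\|_1\ge A_1-A_2\ge\Lambda^{q(J+4)}\ge\Lambda^n.\qquad∎$$
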